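\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xs}{X^\natural}
\newcommand{\rs}{r^\natural}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Averaged projected gradient for low-rank recovery:\\ the critical period and the price of a non-quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
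\maketitle

\begin{abstract}
The averaged projected gradient method (AVPG) of Ding, Zhang and Chen recovers a low-rank matrix by averaging low-rank projections. Once every $t_0$ steps it truncates the average back to low rank. For a loss with condition number $\kappa$, their guarantee asks for $t_0\approx 4\kappa\log\kappa$. Their experiments were insensitive to $t_0$, and they left its role open.

We show that this period is optimal, including its leading constant. Over the Frobenius norm ball there is a loss on which AVPG, with any period below $(4-o(1))\kappa\log\kappa$, stays orthogonal to the ground truth forever. For quadratic losses the critical period is half as long, $2\kappa\log\kappa+O(\kappa)$. No choice of averaging weight removes the logarithm. Dropping the constraint and overestimating the rank does not remove it either: for every rank parameter, and every period between a large constant and a small multiple of $\kappa\log\kappa$, the iterates can diverge geometrically. Finally, under restricted convexity and smoothness alone, the truncation cannot be omitted.
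\end{abstract}

\section{Introduction}

We study the recovery of a rank-$\rs$ matrix $\Xs\in\R^{d\times d}$ through the program
\begin{equation}\label{eq:problem}
\text{minimize}\quad \loss(X)\qquad\text{subject to}\quad \rank(X)\le \rs,\quad X\in\C .
\end{equation}
Here $\loss$ is a convex loss that need not be quadratic, and $\C$ is a closed convex set, typically a norm ball. Ding, Zhang and Chen \cite{DZC} access the feasible set through what they call the regularity projection oracle,
\[
\mathcal P_{r,\C}(X)\in\argmin_{\rank(V)\le r,\ V\in\C}\fro{X-V},\qquad r\ge \rs .
\]

\paragraph{Averaging and its period}
Their averaged projected gradient method (AVPG) moves the iterate a fraction $\eta_0$ of the way toward an output of this oracle. Each such step can add $r$ to the rank. Every $t_0$-th step is therefore taken in full, which truncates the iterate to rank $r$. They prove global linear convergence for
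\begin{equation}\label{eq:dzc}
\eta_0=\frac1{4\kappa},\qquad t_0\ge\lceil 4\kappa(\log 4\kappa+1)\rceil ,
\end{equation}
where $\kappa$ is the condition number of $\loss$ on matrices in $\C$ of rank at most $rt_0$ \cite[Theorem 1]{DZC}. The period thus fixes the rank at which the loss must be well behaved. Through this rank it enters their bounds on storage, sample size and statistical error.

\paragraph{The question and its difficulty}
In Section 4 of \cite{DZC}, the authors report that $t_0=1$ and $t_0=\infty$ both worked in their experiments, and they list the choice of $t_0$ as an open direction. We ask how far \eqref{eq:dzc} can be relaxed.

The logarithm looks like slack in the proof. One bounds the damage done by a truncation by a factor of order $\kappa$ in the loss, and then waits for a contraction of $1-\eta_0$ per step to repair it. A matching example has to make both estimates nearly tight along a single trajectory, in every period. The usual device, a spurious fixed point, is not available, because every averaging step strictly decreases the loss.

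\paragraph{Our contributions}
We determine the shortest period that guarantees recovery.
\begin{itemize}
\item For general losses, the critical period at $\eta_0=1/(4\kappa)$ is $4\kappa\log\kappa$ up to an error $O(\kappa\log\log\kappa)$. Hence \eqref{eq:dzc} has the optimal leading constant. The lower bound holds for the Frobenius and nuclear norm balls, from the zero initialization (Theorem \ref{thm:ball}).
\item For quadratic losses, the critical period is $2\kappa\log\kappa+O(\kappa)$ (Theorems \ref{thm:upper} and \ref{thm:ball}). A non-quadratic loss therefore costs a factor of two. In both cases, retuning $\eta_0$ gains at most a constant factor (Corollary \ref{cor:critical}).
\item Without a constraint, a period that is too short can make AVPG diverge, however large $r$ is (Theorem \ref{thm:diverge}). At the other extreme, $t_0=\infty$ can fail when the loss is well conditioned only up to a fixed rank (Theorem \ref{thm:infinite}).
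\end{itemize}

\paragraph{Organization}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} describes the algorithm and states the results. Section \ref{sec:instances} builds the hard instances, and Section \ref{sec:discussion} lists open questions. The proofs are in the appendices.

\subsection{Related work and comparison}\label{sec:related}

\paragraph{Averaging with periodic truncation}
The scheme originates in the block Frank--Wolfe method of Allen-Zhu, Hazan, Hu and Li \cite{AHHL} for the nuclear norm ball. Their Section 5 truncates every $O(\kappa\log\kappa)$ steps. The paper \cite{DZC} extends this to general sets $\C$ and to restricted conditions on the loss. The first bound in our Theorem \ref{thm:upper} is their argument in the noiseless case.

\paragraph{Hard thresholding and greedy methods}
For $t_0=1$ and $\C=\R^{d\times d}$, AVPG is iterative hard thresholding (IHT). It converges when $r$ is of order $\kappa^2\rs$ \cite{JTK}, and fixed points show that this order is needed at the standard step size \cite{LB,AS22}. Part (c) of our Theorem \ref{thm:ball} is a fixed point of that familiar kind. A construction of Foster, Karloff and Thaler \cite{FKT}, as used in \cite[Section 5]{AS20}, forces greedy methods to select $\Omega(\kappa)$ decoy coordinates that look slightly better than the true ones. We borrow the idea of such decoys. Siegel and Xu \cite{SX} show that the iterates of the orthogonal greedy algorithm can be arbitrarily large in the variation norm, which is close in spirit to the growth behind Theorem \ref{thm:diverge}.

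\paragraph{Oracle lower bounds}
Garber \cite{Garber} recently proved that methods using a weak proximal oracle, of which $\mathcal P_{r,\C}$ is an example, cannot be accelerated. Deterministic methods need $\Omega(\kappa)$ calls to reach constant accuracy. That bound applies to a whole class of algorithms, and its feasible set is a polytope hidden from the algorithm.

\paragraph{Comparison}
The decoy and oracle bounds above are linear in $\kappa$, and they rely on having about $\kappa$ wrong directions to exhaust. To our knowledge, no earlier result shows that the logarithm in \cite{AHHL,DZC} is needed. Our bounds concern this one algorithm. In exchange they are sharp to the leading constant and use the standard norm balls. The mechanism is also different: the quadratic example has only two decoys and lives in $3\times3$ matrices.

\paragraph{Notation}
Logarithms are natural unless a base is shown, and $u_+=\max\{u,0\}$. For vectors, $\|\cdot\|$ is the Euclidean norm and $e_j$ is a standard basis vector. We write $\mathbb B_p(\xi)$ for the Schatten-$p$ ball of radius $\xi$, so $p=1$ gives the nuclear norm ball and $p=2$ the Frobenius norm ball. We set $h_t=\loss(X_t)-\loss(\Xs)$.

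\section{Algorithm and thresholds}\label{sec:main}

\subsection{The algorithm and the problem class}

We scale the loss so that its smoothness constant is $1$, and we write $\alpha=1/\kappa$ for its strong convexity constant. Starting from $X_0\in\C$ with rank at most $r$, AVPG computes, for $t=1,2,\dots$,
\begin{equation}\label{eq:avpg}
V_t=\mathcal P_{r,\C}\Big(X_{t-1}-\frac1\eta\nabla\loss(X_{t-1})\Big),\qquad X_t=(1-\eta)X_{t-1}+\eta V_t .
\end{equation}
Here $\eta=1$ if $t_0$ divides $t$, which we call a \emph{truncation step}. Otherwise $\eta=\eta_0$, which we call an \emph{averaging step}. All iterates lie in $\C$ and have rank at most $rt_0$.

\begin{defn}\label{def:instance}
The loss satisfies restricted strong convexity and smoothness (RSC/RSM) at rank $R$ if
\begin{equation}\label{eq:rsc}
\frac\alpha2\fro{Y-X}^2\le \loss(Y)-\loss(X)-\ip{\nabla\loss(X)}{Y-X}\le\frac12\fro{Y-X}^2
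\end{equation}
for all $X,Y\in\C$ of rank at most $R$. A \emph{$\kappa$-instance} is a tuple $(\loss,\C,r,X_0)$ for which \eqref{eq:rsc} holds for all $X,Y\in\R^{d\times d}$, and for which both $X_0$ and the unconstrained minimizer $\Xs$ lie in $\C$ and have rank at most $r$.
\end{defn}

A $\kappa$-instance satisfies the RSC/RSM hypothesis of \cite[Theorem 1]{DZC} at every rank, and its statistical error is zero. Lower bounds for $\kappa$-instances therefore apply to that theorem.

\paragraph{Ties}
The projection need not be unique. Our upper bounds hold for any selection. For the lower bounds we use the natural one: on a diagonal input, the truncated SVD keeps the $r$ diagonal entries of largest magnitude, and earlier positions win ties.

\subsection{Sufficient and necessary periods}

We begin with the upper bounds, proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
Suppose that $\Xs\in\C$ has rank at most $r$, that $\nabla\loss(\Xs)=0$, and that RSC/RSM holds at rank $rt_0$. Let $0<\eta_0\le 1/(2\kappa)$. Then, for all $k\ge0$,
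\[
h_{kt_0}\le\big[\kappa(1-\eta_0)^{t_0-1}\big]^k h_0 .
\]
If $\loss$ is quadratic, then also
\[
h_{kt_0}\le\big[2\kappa(1-\eta_0)^{2(t_0-1)}\big]^k h_0 .
\]
\end{thm}

Our main theorem shows that both bracketed quantities are the right ones.

\begin{thm}\label{thm:ball}
There is a universal constant $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$, $r\ge1$ and $p\in[1,\infty]$. In each case below there is a $\kappa$-instance, with $\rs=r$ and with $\C$ the Schatten-$p$ ball whose radius is the norm of $\Xs$, on which
\[
\ip{X_t}{\Xs}=0\qquad\text{for all }t\ge0
\]
for every pair $(\eta_0,t_0)$ in the stated range.
\begin{enumerate}
\item[(a)] General loss, $X_0=0$ and $d=O(r\log\log\kappa)$. The range is
\[
0<\eta_0\le\tfrac12,\qquad \kappa(1-\eta_0)^{t_0-1}\ge(\log\kappa)^7 .
\]
\item[(b)] Quadratic loss, $X_0=0$ and $d=3r$. The range is
\[
0<\eta_0<1,\qquad \kappa(1-\eta_0)^{2(t_0-1)}\ge900 .
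\]
\item[(c)] Quadratic loss and $d=2r$. The range is $2/\kappa+8/\kappa^2<\eta_0\le1$, with any $t_0$.
\end{enumerate}
Parts (b) and (c) hold for every $\kappa\ge900$.
\end{thm}

Let $T(\kappa,\eta_0)$ be the smallest period for which $X_t\to\Xs$ on every $\kappa$-instance, and let it be $\infty$ if there is none. Define $T_{\rm quad}(\kappa,\eta_0)$ in the same way for quadratic losses.

\begin{cor}\label{cor:critical}
For all large $\kappa$ and $0<\eta_0\le1/(2\kappa)$,
\begin{align*}
\log\kappa-7\log\log\kappa-1&\le\eta_0\,T(\kappa,\eta_0)\le\log\kappa+1,\\
\tfrac12\log\kappa-4&\le\eta_0\,T_{\rm quad}(\kappa,\eta_0)\le\tfrac12\log\kappa+1 .
\end{align*}
Moreover, uniformly over $\eta_0\in(0,1]$, we have $T\ge(\frac12-o(1))\kappa\log\kappa$ and $T_{\rm quad}\ge(\frac14-o(1))\kappa\log\kappa$ as $\kappa\to\infty$.
\end{cor}

\paragraph{Interpretation of Theorem \ref{thm:ball}}
The period in \eqref{eq:dzc} can be shortened by at most $O(\kappa\log\log\kappa)$. Below the threshold the failure is complete. Since every iterate is orthogonal to $\Xs$, neither the best iterate nor any average of iterates is closer to $\Xs$ than the zero matrix is. The case $p=2$ is the constraint used in \cite[Example 1]{DZC}, and the case $p=1$ is the setting of \cite{AHHL}.

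\subsection{Removing the constraint or the truncation}

Theorem \ref{thm:ball} uses a tight ball and the exact rank. One might hope that a short period becomes safe once both are relaxed. The next result rules this out.

\begin{thm}\label{thm:diverge}
There is a universal constant $K_0$ such that the following holds. Suppose that
\[
\min\{\kappa,t_0\}\ge K_0,\qquad t_0\le10^{-4}\kappa\log\kappa,\qquad 0<\eta_0\le 1/(2\kappa).
\]
Then for all $r\ge\rs\ge1$ there are a $\kappa$-instance with $\C=\R^{d\times d}$, $\rank(\Xs)=\rs$ and $X_0\neq0$, and a number $G\ge2$, such that
\[
X_{kt_0}=G^kX_0\qquad\text{for all }k\ge0 .
\]
\end{thm}

\paragraph{Comparison with IHT}
Take $\C=\R^{d\times d}$, $\eta_0=1/(4\kappa)$, and $r$ a large multiple of $\kappa^2\rs$. The method converges at $t_0=1$ by \cite{JTK}, and it converges at the period \eqref{eq:dzc}. By Theorem \ref{thm:diverge}, it can diverge in between. So the guarantees for IHT and for AVPG cannot be interpolated by trading rank against period at this weight.

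The last result concerns $t_0=\infty$.

\begin{thm}\label{thm:infinite}
Let $R\ge1$ and $0<\eta_0\le\frac12$. There are an infinitely differentiable convex loss, a compact convex set $\C$, and rank-one matrices $\Xs,X_0\in\C$ with the following properties. RSC/RSM holds at rank $R$ with $\kappa=2$, and $\nabla\loss(\Xs)=0$. Yet AVPG with $r=1$ and $t_0=\infty$ satisfies $\ip{X_t}{\Xs}=0$ for all $t$, and $\fro{X_t-\Xs}\ge\eta_0$ for all $t>R$.
\end{thm}

For instance, take $\eta_0=1/8$ and $R\ge7$. Theorem \ref{thm:upper} shows that the period $t_0=7$ converges on the same problem.

\section{Hard instances}\label{sec:instances}

All our trajectories consist of diagonal matrices, so we first reduce to vectors. Let $f:\R^m\to\R$ with $m\ge2$, and set $d=mr$. Index the diagonal of $X$ by pairs $(j,b)$ in lexicographic order, where $j$ is a coordinate of $\R^m$ and $1\le b\le r$. Let $x^{(b)}\in\R^m$ collect the diagonal entries whose second index is $b$. Define
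\begin{equation}\label{eq:lift}
\loss(X)=\sum_{b=1}^r f(x^{(b)})+\frac12\sum_{k<l}X_{kl}^2+\frac\alpha2\sum_{k>l}X_{kl}^2 .
\end{equation}
If $f$ is $\alpha$-strongly convex and $1$-smooth, then so is $\loss$. The off-diagonal terms make both constants exact.

\begin{lem}\label{lem:lift}
Let $\C$ be $\R^{d\times d}$ or $\mathbb B_p(r^{1/p})$. A step \eqref{eq:avpg} with weight $\eta$ maps $\diag(x)\otimes I_r$ to $\diag(x^+)\otimes I_r$, where
\begin{equation}\label{eq:step}
x^+=(1-\eta)x+v\,e_j,\qquad w=\eta x-\nabla f(x),
\end{equation}
and $j$ is the first index maximizing $|w_j|$. Without a constraint, $v=w_j$. For the ball, $v$ is $w_j$ clipped to $[-\eta,\eta]$.
\end{lem}

We call the entries of $w$ the \emph{scores}, and we say that the step \emph{selects} $j$.

\subsection{Norm balls and nested decoys}\label{sec:ball}

\subsubsection{Problem setup}
The vector $x$ has a true coordinate $x_0$ and, at each \emph{level} $i=1,\dots,n$, two decoy coordinates $x_{i,1},x_{i,2}$. The ground truth is $e_0$. Define the mass and the deficit at level $i$ by
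\[
z_i=x_{i,1}+x_{i,2},\qquad m_i(x)=1-x_0-\sum_{l\ge i}z_l .
\]
For Theorem \ref{thm:ball}(b) we take $n=1$, $\epsilon_1=5/\sqrt\kappa$ and
\begin{equation}\label{eq:quad}
f(x)=\frac\alpha2\|x-e_0\|^2+\frac1{24}(x_{1,1}-x_{1,2})^2+\frac1{24}\big(m_1(x)-\epsilon_1z_1\big)^2 .
\end{equation}
For Theorem \ref{thm:ball}(a) we take
\[
n=\lfloor\log_2\log\kappa\rfloor-3,\qquad \gamma=\frac1{18n^2},\qquad q=\frac{\alpha}{8\gamma},
\]
and for $1\le i\le n+1$ we set $\epsilon_i=8q^{2^{i-n-1}}$ and $s_i=\gamma\epsilon_i$. Let $\psi_i$ be the one-sided Huber function with $\psi_i(0)=0$ and $\psi_i'(u)=\min\{\gamma u_+,s_i\}$. The loss is
\begin{equation}\label{eq:nonquad}
f(x)=\frac\alpha2\|x-e_0\|^2+\frac18\sum_{i=1}^n\sum_{a=1}^2\Big(x_{i,a}-\frac12\Big)_+^2+\sum_{i=1}^n\psi_i\big(m_i(x)-\epsilon_iz_i\big).
\end{equation}

\subsubsection{The role of the levels}
Inside the ball, a deficit shrinks by at most a factor $1-\eta_0$ per step. The mass of a level is shared between two coordinates, so a truncation restores a constant deficit.

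A decoy reduces the last term of the loss faster than the true coordinate does, by a relative margin $\epsilon$. While the deficit exceeds $2\epsilon$, this gives the decoy an advantage of about $\epsilon^2$ in score. Strong convexity favors the true coordinate by about $1/\kappa$. So $\epsilon\approx\kappa^{-1/2}$ suffices, and one level misleads the algorithm for about $\frac12\log\kappa/\eta_0$ steps.

A Huber term does the same job with a slope of only about $\kappa^{-1/2}$, even when its deficit is large. It can therefore be overruled by an earlier level with margin about $\kappa^{-1/4}$. That level can be overruled by one with margin about $\kappa^{-1/8}$, and so on. The levels are visited one at a time, as in the chain constructions of first-order complexity theory \cite{NY}. Their durations add up to about $(\frac12+\frac14+\frac18+\cdots)\log\kappa/\eta_0$.

\subsubsection{The invariant}
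Let
\[
\G=\{x:\ x_0=0,\ \|x\|_1\le1,\ 0\le x_{i,a}\le 2/3\text{ for all }i,a\}.
\]

\begin{lem}\label{lem:ball}
Let $f$ be given by \eqref{eq:quad} with $\kappa\ge900$, or by \eqref{eq:nonquad} with $\kappa$ large. Then $f$ is $\alpha$-strongly convex, $1$-smooth and minimized at $e_0$. Suppose that $x\in\G$ and $m_i(x)\ge2\epsilon_i$. Then, for any $\eta\in(0,1]$, the clipped step \eqref{eq:step} selects neither the true coordinate nor a vanishing coordinate of a level above $i$. Moreover, $x^+\in\G$ and $m_i(x^+)\ge(1-\eta)m_i(x)$.
\end{lem}

Appendix \ref{app:ball} proves the lemma and deduces Theorem \ref{thm:ball}.

\subsection{No constraint and geometric growth}\label{sec:growth}

\subsubsection{Problem setup}
Put $K=\min\{\kappa,t_0\}$, $\nu=1/K$, $n=\lfloor\frac1{10}\log K\rfloor$ and $a=1/20$. Note that $\eta_0<\alpha\le\nu$. For $x=(x_0,\dots,x_n)$ write $S=S(x)=\sum_{j=0}^n x_j$. For $1\le i\le n$, define the linear forms
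\[
\ell_0=3aS-x_0,\qquad \ell_i=aS-x_i-\sum_{j\ge i}x_j,\qquad \ell_i^\pm=\pm2x_i-x_0 .
\]
With weights $\omega_i=10^{-i}/(20n)$ and $\omega=\omega_n$, let
\begin{equation}\label{eq:phi}
\phi(x)=\frac12\sum_{i=0}^n\omega_i(\ell_i)_+^2+\frac\omega2\sum_{i=1}^n\big[(\ell_i^+)_+^2+(\ell_i^-)_+^2\big],\qquad f(x)=\phi(x)+\frac\alpha2\|x\|^2 .
\end{equation}
This loss is minimized at $0$, and the algorithm starts at $e_0$. A ground truth of rank $\rs$ is attached at the end of the proof.

\subsubsection{The role of the weights}
The decreasing weights make the algorithm attend to $\ell_1,\ell_2,\dots$ in order. To reduce $\ell_i$, it gives coordinate $i$ a fixed fraction of the mass accumulated so far. The mass then grows geometrically in $i$ while the loss falls, much as in Wilkinson's example of growth in Gaussian elimination \cite{Wil}. The forms $\ell_0$ and $\ell_i^\pm$ keep $x_0$ the largest coordinate. The truncation therefore returns a large multiple of the starting point.

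\subsubsection{Growth and persistence}
We track the potential $Q(x)=\|x\|^2-\phi(x)/\nu$. It is large only when $x$ is far from the origin and all the forms are nearly nonpositive. Both lemmas below assume that $K$ is large.

\begin{lem}\label{lem:persist}
The function $\phi$ is $\frac12$-smooth. Every averaging step satisfies
\begin{equation}\label{eq:descent}
\phi(x^+)\le\Big(1-\frac\omega{200}\Big)\phi(x)-\frac18\|w\|_\infty^2+2\nu^2\|x\|^2
\end{equation}
and $Q(x^+)\ge(1-12\nu)Q(x)$.
\end{lem}

\begin{lem}\label{lem:growth}
Let $x^0=e_0,x^1,x^2,\dots$ be generated by averaging steps. There is a time $\tau\le\sqrt K$ such that $x^0,\dots,x^\tau$ are nonzero and $Q(x^\tau)\ge \exp(n/40)/(4(n+1))$.
\end{lem}

Thus $Q$ quickly reaches a positive power of $K$, and it takes order $K\log K$ steps to lose that gain. Appendix \ref{app:growth} proves the lemmas and Theorem \ref{thm:diverge}. The separate construction for Theorem \ref{thm:infinite} is in Appendix \ref{app:infinite}.

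\section{Discussion}\label{sec:discussion}

We have located the critical period of AVPG to leading order, for both quadratic and general losses. Several questions remain.
\begin{itemize}
\item \textbf{Constants.} The constant $K_0$ in Theorem \ref{thm:diverge} is very large, and the factor $10^{-4}$ is not optimized. We do not know the leading constant of the critical period when $\C=\R^{d\times d}$. We also do not know whether the $\log\log\kappa$ term in Corollary \ref{cor:critical} is needed.
\item \textbf{Random designs.} Our instances are worst cases. The loss \eqref{eq:quad} is a noiseless least squares problem, but its design is not random. The results show that the success of $t_0=1$ and $t_0=\infty$ observed in \cite{DZC} cannot be explained by RSC/RSM alone.
\item \textbf{Other algorithms.} We make no claim about methods that control the rank differently. Without a constraint, for example, regularized local search reaches accuracy $\varepsilon$ at rank $O(\rs(\kappa+\log(h_0/\varepsilon)))$ \cite{AS22}.
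\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Consider one step from $X$ to $X^+$ with weight $\eta$ and projection $V$. Write $\Delta=X-\Xs$, $U=V-\Xs$ and $g=\nabla\loss(X)$, and let $h,h^+$ be the two objective gaps. Since $\Xs$ is feasible for the projection,
\begin{equation}\label{eq:opt}
\ip g{V-X}+\frac\eta2\fro{V-X}^2\le-\ip g\Delta+\frac\eta2\fro\Delta^2 .
\end{equation}
Using RSM and \eqref{eq:opt} in step $(a)$, and RSC in step $(b)$, we get
\[
h^+\overset{(a)}\le h-\eta\ip g\Delta+\frac{\eta^2}2\fro\Delta^2\overset{(b)}\le(1-\eta)h+\frac{\eta(\eta-\alpha)}2\fro\Delta^2 .
\]
RSC at $\Xs$ also gives $\frac\alpha2\fro\Delta^2\le h$. Hence an averaging step has $h^+\le(1-\eta_0)h$, and a truncation step has $h^+\le\kappa h$. This proves the first bound.

Now let $\loss$ be quadratic with Hessian $H$, so that $g=H\Delta$. Take $\eta=\eta_0$ and define $\Phi(\Delta)=\frac12\ip\Delta{(H-\eta I)\Delta}$. Since $V-X=U-\Delta$, inequality \eqref{eq:opt} reads
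\[
\ip{(H-\eta I)\Delta}U+\frac\eta2\fro U^2\le0 .
\]
RSM between $\Xs$ and $V$ gives $\Phi(U)\le\frac{1-\eta}2\fro U^2$. The new error is $(1-\eta)\Delta+\eta U$, and
\[
\Phi\big((1-\eta)\Delta+\eta U\big)=(1-\eta)^2\Phi(\Delta)+\eta(1-\eta)\ip{(H-\eta I)\Delta}U+\eta^2\Phi(U)\le(1-\eta)^2\Phi(\Delta).
\]
Because $\eta\le\alpha/2$, every iterate has $h/2\le\Phi(\Delta)\le h$. So the $t_0-1$ averaging steps multiply $h$ by at most $2(1-\eta_0)^{2(t_0-1)}$. The truncation step multiplies it by at most $\kappa$. \qed

\subsection{Proof of Corollary \ref{cor:critical}}

Let $L=-\log(1-\eta_0)$, so that $1-\eta_0\le\eta_0/L\le1$. For $\eta_0\le1/(2\kappa)$, averaging steps do not increase $h_t$. The whole sequence therefore converges whenever the relevant bracket in Theorem \ref{thm:upper} is less than $1$. Together with Theorem \ref{thm:ball}(a) and (b), this gives
\[
\frac{\log\kappa-7\log\log\kappa}L\le T\le2+\frac{\log\kappa}L,\qquad
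\frac{\log(\kappa/900)}{2L}\le T_{\rm quad}\le2+\frac{\log(2\kappa)}{2L}.
\]
Multiplying by $\eta_0$ proves the two displayed bounds of the corollary.

If $\eta_0>2/\kappa+8/\kappa^2$, then $T=T_{\rm quad}=\infty$ by Theorem \ref{thm:ball}(c). Otherwise the two lower bounds above still hold, and $L\le(2+o(1))/\kappa$. This proves the last claim. \qed

\section{Proofs for Section \ref{sec:instances} and the lower bounds}

\subsection{Proof of Lemma \ref{lem:lift}}

The input to the oracle is $\diag(w/\eta)\otimes I_r$. By the rule for ties, its rank-$r$ truncation is $(w_j/\eta)\diag(e_j)\otimes I_r$. This is the oracle's output when there is no constraint.

For a Schatten-$p$ ball, the oracle takes the rank-$r$ truncation and projects its $r$ singular values onto the $\ell_p$ ball of the same radius \cite[Lemma 4]{DZC}. Here the singular values all equal $|w_j|/\eta$. The projection onto the $\ell_p$ ball is unique, so by symmetry it has equal entries. For radius $r^{1/p}$, these entries are $\min\{|w_j|/\eta,1\}$. \qed

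\subsection{Proofs of Lemma \ref{lem:ball} and Theorem \ref{thm:ball}}\label{app:ball}

We first record properties of the parameters in \eqref{eq:nonquad}. We have $2^{-n}\log\kappa\in[8,16)$ and $q=9n^2/(4\kappa)$. So $2^{-n}\log(1/q)\in[7,16]$ for large $\kappa$. It follows that, for $1\le i\le n$,
\begin{equation}\label{eq:params}
\epsilon_i\le 8\exp(-7)<\tfrac1{100},\qquad \epsilon_is_i=8s_{i+1},\qquad \alpha=s_{n+1}\le s_{i+1}\le\tfrac12s_i .
\end{equation}
Also $96^n\le(\log\kappa)^{6.6}$, so for large $\kappa$,
\begin{equation}\label{eq:product}
\prod_{i=1}^n12\epsilon_i=96^nq^{1-2^{-n}}\le 96^n\exp(16)\,q\le\frac{(\log\kappa)^7}\kappa .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
In both losses every term is convex, nonnegative and zero at $e_0$. The first term is $\alpha$-strongly convex. For each loss we verify smoothness, the claim about selection, and the bound
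\begin{equation}\label{eq:range}
0\le x_j-\partial_jf(x)\le2/3\qquad\text{for every decoy coordinate }j .
\end{equation}

\emph{The loss \eqref{eq:nonquad}.} The gradient of $m_i-\epsilon_iz_i$ has squared norm at most $1+8+2(n-1)\le9n$. The smoothness constant is therefore at most $\alpha+\frac14+9n^2\gamma\le1$.

Let $\lambda_l=\psi_l'(m_l-\epsilon_lz_l)\in[0,s_l]$. Put $\Lambda_l=\lambda_1+\dots+\lambda_l$ and $F_l=\Lambda_l+\epsilon_l\lambda_l$. Since $x_0=0$, the scores are
\[
w_0=\Lambda_n+\alpha,\qquad w_{l,a}=F_l+(\eta-\alpha)x_{l,a}-\tfrac14\big(x_{l,a}-\tfrac12\big)_+ .
\]
From $m_i\ge2\epsilon_i$ and $z_i\le1$ we get $m_i-\epsilon_iz_i\ge\epsilon_i$, and hence $\lambda_i=s_i$. The smaller coordinate of level $i$ is at most $\frac12$. By \eqref{eq:params}, its score is at least
\[
\Lambda_i+\epsilon_is_i-\alpha\ge\Lambda_i+7s_{i+1}.
\]
The true coordinate, and each vanishing coordinate of a level above $i$, has a nonnegative score of at most
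\[
\Lambda_i+2\sum_{l=i+1}^ns_l+\alpha\le\Lambda_i+5s_{i+1}.
\]
So none of them is selected.

For \eqref{eq:range}, note that $0\le F_l\le4s_1\le\frac1{24}$. The increasing map $u\mapsto(1-\alpha)u+F_l-\frac14(u-\frac12)_+$ therefore sends $[0,\frac23]$ into itself.

\emph{The loss \eqref{eq:quad}.} Write $\epsilon=\epsilon_1\le\frac16$. The smoothness constant is at most $\alpha+\frac1{12}(3+2(1+\epsilon)^2)\le1$. Let $u=m_1-\epsilon z_1\ge\epsilon$. Then $w_0=u/12+\alpha>0$, and the smaller decoy has score at least $(1+\epsilon)u/12-\alpha$. The latter exceeds $w_0$, because $\epsilon u\ge\epsilon^2=25\alpha$. So the true coordinate is not selected.

Next,
\[
x_{1,1}-\partial_{1,1}f=(1-\alpha)x_{1,1}+\tfrac1{12}\big[(1+\epsilon)u-x_{1,1}+x_{1,2}\big]\ge0 .
\]
Since $(1+\epsilon)u\le1+\epsilon-z_1$, this quantity is at most $\frac56x_{1,1}+\frac{1+\epsilon}{12}\le\frac23$. The same holds for $x_{1,2}$ by symmetry, which proves \eqref{eq:range}.

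\emph{Conclusion.} The selected coordinate $j$ is a decoy. Its new value lies between $(1-\eta)x_j$ and $(1-\eta)x_j+w_j=x_j-\partial_jf(x)$, so it is in $[0,\frac23]$. The other coordinates are multiplied by $1-\eta$. Moreover $x^+=(1-\eta)x+\eta y$ with $\|y\|_1\le1$. Hence $x^+\in\G$. Finally, $m_i$ is affine and $m_i(y)\ge0$, so $m_i(x^+)\ge(1-\eta)m_i(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
We use the lifting \eqref{eq:lift}, with $\Xs=\diag(e_0)\otimes I_r$ and $\C=\mathbb B_p(r^{1/p})$. By Lemma \ref{lem:lift}, it suffices to show that the true coordinate is always zero.

\emph{Parts (a) and (b).} Let $N_i\ge0$ be the largest integer with $(1-\eta_0)^{N_i}\ge6\epsilon_i$. Put $\tau_0=0$ and $\tau_i=N_1+\dots+N_i$. In both parts we have
\begin{equation}\label{eq:short}
t_0-1\le\tau_n .
\end{equation}
In part (b), this is the hypothesis $(1-\eta_0)^{t_0-1}\ge30/\sqrt\kappa=6\epsilon_1$. In part (a), $\eta_0\le\frac12$ gives $(1-\eta_0)^{N_i}<12\epsilon_i$. Then \eqref{eq:product} and the hypothesis give $(1-\eta_0)^{\tau_n}\le(1-\eta_0)^{t_0-1}$.

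Let $x^0\in\G$ have at most one nonzero coordinate, and let $x^1,x^2,\dots$ be generated by averaging steps. We claim that, for $1\le i\le n$ and $\tau_{i-1}\le t\le\tau_i$,
\begin{enumerate}
\item[(i)] $x^t\in\G$, and $x^t$ has at most one nonzero coordinate in the levels above $i$;
\item[(ii)] $m_i(x^t)\ge\frac13(1-\eta_0)^{t-\tau_{i-1}}\ge2\epsilon_i$.
\end{enumerate}
At time $\tau_{i-1}$, the iterate is in $\G$ and has at most one nonzero coordinate in the levels $i,\dots,n$. This holds by assumption if $i=1$, and by (i) for the previous level otherwise. That coordinate is at most $\frac23$, so $m_i\ge\frac13$. Lemma \ref{lem:ball} then carries (i) and (ii) from $t$ to $t+1$ for each $t<\tau_i$. The claim follows by induction.

By \eqref{eq:short} and the claim, Lemma \ref{lem:ball} applies at $x^{t_0-1}$ with $\eta=1$. The truncation step thus returns a point of $\G$ with at most one nonzero coordinate. So the next period starts under the same assumption. The point $0$ satisfies this assumption, and hence every iterate lies in $\G$.

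\emph{Part (c).} Let $\mu=2\alpha+8\alpha^2$ and
\[
f(x_0,x_1)=\tfrac18(x_0+x_1-1)^2+\tfrac\mu2(x_0-1)^2 .
\]
The minimizer is $e_0$. The Hessian $H$ has trace $\frac12+\mu\le1$. The matrix $H-\alpha I$ has positive diagonal entries and determinant $\alpha^2-8\alpha^3\ge0$. Hence $\alpha I\preceq H\preceq I$. At $x=e_1$ the scores are $(w_0,w_1)=(\mu,\eta)$. For every $\eta\in(\mu,1]$, the step selects coordinate $1$ and returns $e_1$. We start the algorithm there.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:persist} and \ref{lem:growth} and Theorem \ref{thm:diverge}}\label{app:growth}

In this subsection $\eta=\eta_0$. For large $K$ we have $\omega\ge K^{-1/4}$ and $3^n\le K^{1/8}$. We may therefore assume
\begin{equation}\label{eq:small}
\omega\ge2400\,\nu,\qquad 3^n\sqrt{\nu/\omega}\le\tfrac1{100}.
\end{equation}
To each form in \eqref{eq:phi} attach a \emph{multiplier}, equal to its weight times its positive part. Write $\lambda_i=\omega_i(\ell_i)_+$, and let $\Lambda$ be the sum of all $3n+1$ multipliers.

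Every form is at most $-\frac15$ at the probability vector $u=\frac34e_0+\frac14e_n$. Hence $-\ip{\nabla\phi(x)}u\ge\Lambda/5$. Also, every weight is at least $\omega$. These two facts give
\begin{equation}\label{eq:slater}
\max_j\big(-\partial_j\phi(x)\big)\ge\Lambda/5,\qquad \Lambda^2\ge2\omega\phi(x).
\end{equation}
In an averaging step $w=-\nabla\phi(x)-(\alpha-\eta)x$, so
\begin{equation}\label{eq:xi}
\|w+\nabla\phi(x)\|_\infty\le\xi,\qquad\text{where }\xi=\nu\|x\| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:persist}]
We have $\|\nabla\ell_i\|^2\le4(n+1)\le8n$ and $\|\nabla\ell_i^\pm\|^2=5$. So the smoothness constant of $\phi$ is at most $\frac{80}9n\omega_0+10n\omega\le10n\omega_0=\frac12$.

Let $j$ be selected, and put $W=|w_j|=\|w\|_\infty$. By \eqref{eq:xi},
\[
w_j\,\partial_j\phi(x)\le-W^2+\xi W\le-\tfrac34W^2+\xi^2 .
\]
The function $\phi$ is positively homogeneous of degree two. Applying smoothness at $(1-\eta)x$ gives
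\[
\phi(x^+)\le(1-\eta)^2\phi(x)+(1-\eta)w_j\,\partial_j\phi(x)+\tfrac14W^2\le\phi(x)-\tfrac14W^2+\xi^2 .
\]
By \eqref{eq:slater} and \eqref{eq:xi}, $W^2\ge\frac12\|\nabla\phi(x)\|_\infty^2-\xi^2\ge\frac\omega{25}\phi(x)-\xi^2$. Using this for half of the term $\frac14W^2$ proves \eqref{eq:descent}.

Next,
\[
\|x^+\|^2\ge(1-2\nu)\|x\|^2-2W\|x\|\ge(1-10\nu)\|x\|^2-\frac{W^2}{8\nu}.
\]
Combining this with \eqref{eq:descent}, and using $\omega/200\ge12\nu$, we obtain
\[
Q(x^+)\ge(1-12\nu)\|x\|^2-\Big(1-\frac\omega{200}\Big)\frac{\phi(x)}\nu\ge(1-12\nu)Q(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Let $\tau$ be the first time at which $\phi(x^t)\le\frac\nu2\|x^t\|^2$. Define the cone
\[
\mathcal K=\{x:\ 0\le x_j\le x_0/2\text{ for }1\le j\le n\}.
\]

\emph{Step 1: before time $\tau$, the selected score is positive.} Suppose that $x\in\mathcal K$ and $\phi(x)>\frac\nu2\|x\|^2$. By \eqref{eq:slater} and \eqref{eq:small}, $\Lambda>0$ and
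\[
\xi\le\sqrt{\nu/\omega}\,\Lambda\le3^{-n}\Lambda/100 .
\]
The forms $\ell_i^\pm$ are nonpositive on $\mathcal K$. With $D=a(3\lambda_0+\sum_{i\ge1}\lambda_i)\le\frac3{20}\Lambda$, we therefore have
\[
-\partial_0\phi=\lambda_0-D,\qquad -\partial_j\phi=\lambda_j+\sum_{i=1}^j\lambda_i-D\quad(1\le j\le n).
\]
Every score is thus at least $-\frac3{20}\Lambda-\xi>-\Lambda/6$. Some score is at least $\Lambda/5-\xi>\Lambda/6$. So the selected index $j$ has the largest score, and $w_j>\Lambda/6$.

\emph{Step 2: the cone is preserved.} Keep the assumptions of Step 1. If $j=0$, then clearly $x^+\in\mathcal K$. Suppose that $j\ge1$. For $0\le i<j$, the inequality $w_i\le w_j$ implies
\begin{equation}\label{eq:priority}
\lambda_i\le2\sum_{l=i+1}^j\lambda_l+2\xi .
\end{equation}
For $l\ge1$ we have $\lambda_l\le\omega_laS$. Also $\sum_{l>i}\omega_l\le\omega_i/9$ and $2\xi\le2\nu S\le\omega aS/60$. Hence \eqref{eq:priority} yields
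\begin{equation}\label{eq:nearly}
\ell_i(x)\le aS/2\qquad\text{for all }0\le i<j .
\end{equation}

We also have $\lambda_j>0$. To see this, suppose that $\lambda_j=0$ and put $P_i=\xi+\sum_{l=i}^j\lambda_l$. Then $P_j=\xi$, and \eqref{eq:priority} gives $P_i\le3P_{i+1}$. So $w_j\le P_1\le3^n\xi\le\Lambda/100$, which contradicts Step 1.

Thus $\ell_j(x)>0$, which implies $x_j<aS/2$. Moreover,
\[
w_j\le2aS\sum_{l\ge1}\omega_l+\nu S\le aS/2 .
\]
Hence $x_j^+\le aS$. On the other hand, \eqref{eq:nearly} with $i=0$ gives $x_0\ge\frac52aS$, so $x_0^+=(1-\eta)x_0\ge2aS$. All remaining coordinates shrink by the same factor as $x_0$. Therefore $x^+\in\mathcal K$.

By induction, $x^t\in\mathcal K$ for $t\le\tau$. Over this range, the rescaled iterates $y^t=(1-\eta)^{-t}x^t$ are nondecreasing in every coordinate. In particular, $\|x^t\|\ge(1-\eta)^t$.

\emph{Step 3: $\tau\le\sqrt K$.} For $t<\tau$ we have $2\nu^2\|x^t\|^2\le4\nu\phi(x^t)$. So \eqref{eq:descent} and \eqref{eq:small} give $\phi(x^{t+1})\le(1-\omega/400)\phi(x^t)$. Also $\phi(e_0)\le\frac14$ by smoothness. If $\tau>t=\lfloor\sqrt K\rfloor$, then
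\[
\frac1{4K}\le\frac\nu2(1-\eta)^{2t}<\phi(x^t)\le\exp\big(-K^{1/4}/800\big).
\]
This is false for large $K$.

\emph{Step 4: growth.} Put $\sigma_0=0$. For $1\le i\le n$, let $\sigma_i$ be the first $t<\tau$ such that the step from $x^t$ selects an index above $i$. If there is no such $t$, let $\sigma_i=\tau$. Then $\sigma_0\le\sigma_1\le\dots\le\sigma_n=\tau$, and all coordinates above $i$ vanish at time $\sigma_i$.

For $i\ge1$, we have $\ell_i\le aS/2$ at time $\sigma_i$. If $\sigma_i<\tau$, this is \eqref{eq:nearly}. If $\sigma_i=\tau$, it follows from $\ell_i\le\sqrt{2\phi/\omega}\le\sqrt{\nu/\omega}\,S$. Since $\ell_i=aS-2x_i$ at this time, we get $x_i\ge aS/4=S/80$. By the monotonicity of $y^t$,
\[
\Big(1-\frac1{80}\Big)S(y^{\sigma_i})\ge\sum_{l<i}y^{\sigma_i}_l\ge\sum_{l<i}y_l^{\sigma_{i-1}}=S(y^{\sigma_{i-1}}).
\]
Hence $S(y^\tau)\ge\exp(n/80)$. Since $(1-\eta)^{2\tau}\ge\frac12$, the Cauchy--Schwarz inequality gives $\|x^\tau\|^2\ge\exp(n/40)/(2(n+1))$. Finally, $Q(x^\tau)\ge\frac12\|x^\tau\|^2$ by the definition of $\tau$.
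\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diverge}]
By Lemma \ref{lem:persist}, the loss $f$ in \eqref{eq:phi} is $\alpha$-strongly convex and $1$-smooth. Let $\bar x=x^{t_0-1}$ be the iterate just before the first truncation, and put $M=\|\bar x\|_\infty$. Since $\tau\le\sqrt K\le t_0-1$, Lemmas \ref{lem:persist} and \ref{lem:growth} give
\[
(n+1)M^2\ge Q(\bar x)\ge\frac{\exp(n/40-13\nu t_0)}{4(n+1)}>0 .
\]
If $t_0\le\kappa$, then $\nu t_0=1$. Otherwise $K=\kappa$ and $\nu t_0\le10^{-4}\log K$. As $n/40\ge\frac1{400}\log K-1$, in both cases $M\ge3$ once $K$ is large.

\emph{The truncation step.} Let $\delta=\sqrt{2\nu/\omega}$. By \eqref{eq:small}, $\delta\|\bar x\|\le M/10$. Since $Q(\bar x)>0$, we have $\phi(\bar x)\le\nu\|\bar x\|^2$. The terms $\ell_j^\pm$ in \eqref{eq:phi} then give
\[
2|\bar x_j|\le\bar x_0+M/10\qquad(1\le j\le n).
\]
It follows that $|\bar x_j|\le0.55M$ for $j\ge1$, and that $\bar x_0\ge-M/10$. Hence $\bar x_0=M$.

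Since $\phi$ is nonnegative and $\frac12$-smooth, $\|\nabla\phi\|^2\le\phi$. Therefore
\[
\|\nabla f(\bar x)\|\le(\sqrt\nu+\nu)\|\bar x\|\le\delta\|\bar x\|\le M/10 .
\]
In the truncation step, coordinate $0$ has score at least $0.9M$, and all other scores have magnitude at most $0.65M$. So $x^{t_0}=Ge_0$ with $G\ge0.9M\ge2$. The map \eqref{eq:step} commutes with multiplication by positive scalars. Consequently $x^{kt_0+t}=G^kx^t$ for all $k,t\ge0$.

\emph{Attaching a ground truth.} Every iterate of the first period is nonzero, by Lemma \ref{lem:growth} up to time $\tau$ and by $Q>0$ afterwards. In an averaging step,
\[
-\ip wx=2\phi(x)+(\alpha-\eta)\|x\|^2>0,
\]
so $w\neq0$. In the truncation step, $\|w\|_\infty=G$. Let $\rho>0$ be the minimum of $\|w\|_\infty$ over the first period. By scaling, $\|w\|_\infty\ge\rho$ at all later steps as well.

Apply the lifting \eqref{eq:lift} with $r$ copies. Enlarge the matrix by $\rs$ rows and columns, with the same off-diagonal terms. For each new diagonal entry $X_{kk}$, add $\frac\alpha2(X_{kk}-\rho)^2$ to the loss. The result is a $\kappa$-instance with $\Xs=0\oplus\rho I_{\rs}$. Start from $X_0=(\diag(e_0)\otimes I_r)\oplus0$. While the new entries vanish, their scores equal $\alpha\rho<\rho$. They are therefore never selected, and $X_{kt_0}=G^kX_0$ for all $k$.
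\end{proof}

\subsection{Proof of Theorem \ref{thm:infinite}}\label{app:infinite}

Write $\eta=\eta_0$, and set
\[
\epsilon=\frac\eta{2R},\qquad \rho=\epsilon(1-\eta)^{2R},\qquad \delta=\frac{\rho^2}{48}.
\]
Choose $N\ge R+2$ so large that $\theta=2(1-\eta)^{N-2}$ satisfies $5N\theta\le\delta$. In particular, $\theta<\rho$.

Let $\mathcal S=\{x=(x_0,\dots,x_N):\ x\ge0,\ \|x\|_1\le1\}$ and $\C=\{\diag(x):x\in\mathcal S\}$. The loss $\loss(X)$ will be a function $f$ of the diagonal of $X$. For this set and $r=1$, a step has the form \eqref{eq:step}, where now $j$ maximizes the signed score and $v$ is $w_j$ clipped to $[0,\eta]$. The ground truth is $\rho e_0$, and the starting point is $e_1$.

\emph{The loss.} Define
\[
f_0(x)=\frac38\|x-\rho e_0\|^2-\epsilon x_1\sum_{j=2}^{R+1}x_j .
\]
Its gradient vanishes at $\rho e_0$. Its Hessian has eigenvalues in $[\frac12,1]$, because $\epsilon\sqrt R\le\frac14$. Let $\Omega\subset\R^{N+1}$ consist of the vectors with at least $R+1$ entries that are at least $\rho/2$. Put
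\[
\tilde f(x)=\sup_{y\in\Omega}\big\{f_0(y)+\ip{\nabla f_0(y)}{x-y}\big\},\qquad Z(x)=\frac5\theta\sum_{j=1}^N(\theta-x_j)_+^2,
\]
and let $f_1=\max\{f_0,\ \tilde f+\delta+Z\}$.

The function $\tilde f$ is convex, equals $f_0$ on $\Omega$, and is at most $f_0-\frac14\operatorname{dist}(\cdot,\Omega)^2$ everywhere. So $f_1$ is convex and equals $f_0+\delta+Z$ on $\Omega$. At a point of $\mathcal S$ with at most $R$ nonzero entries, the distance to $\Omega$ is at least $\rho/2$. There we have $\tilde f\le f_0-3\delta$ and $Z\le\delta$. Hence $f_1=f_0$ on a neighborhood of this compact set of sparse points.

Let $f$ be the convolution of $f_1$ with a smooth symmetric probability density supported in a small ball. Then $f$ is convex and infinitely differentiable. If the ball is small enough, $f$ has two further properties.
\begin{itemize}
\item Near the sparse points of $\mathcal S$, $f$ differs from the quadratic $f_0$ by a fixed constant. This gives RSC/RSM at rank $R$ with $\kappa=2$, and $\nabla f(\rho e_0)=0$.
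\item At every point with $R+1$ entries that are at least $\rho$, we have $\|\nabla f-\nabla f_0-\nabla Z\|_\infty\le\frac12$.
\end{itemize}

\emph{The first $R$ steps.} We claim that, at time $t\le R$, we have $x_1=(1-\eta)^t$, exactly $t$ of the coordinates $2,\dots,R+1$ equal $\epsilon(1-\eta)^{t-1}$, and all others vanish. Suppose this holds at some $t<R$. Then $\nabla f=\nabla f_0$ at the iterate. The vanishing coordinates among $2,\dots,R+1$ have score $\epsilon x_1\le\eta$. All other scores are smaller. In particular, $w_0=\frac34\rho$ and $w_1\le(-\frac14+2R\epsilon^2)x_1<0$. So one of those vanishing coordinates is selected, and the claim holds at $t+1$.

\emph{All later steps.} We claim that $x^t$ has $R+1$ entries that are at least $\rho$, for every $t\ge R$. For $t\le2R$, coordinates $1,\dots,R+1$ serve, since no coordinate shrinks by more than a factor $1-\eta$ per step.

Consider any time at which the claim holds. Some coordinate in $\{2,\dots,N\}$ was not selected during the last $N-2$ steps, so it is at most $\theta/2$. On $\mathcal S$ we have $\|\eta x-\nabla f_0(x)\|_\infty\le1$. The score of that coordinate is therefore at least $5-1-\frac12$. Coordinate $0$, and any coordinate that is at least $\theta$, has score at most $\frac32$. So the step selects some $j\ge1$ with $x_j<\theta$, and $v=\eta$.

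The selected coordinate is then at least $\eta(1-\eta)^R\ge\rho>\theta$ in each of the next $R+1$ iterates, so it is not selected again from any of them. Hence, at any time $t\ge2R+1$, the coordinates selected in the last $R+1$ steps are distinct and are at least $\rho$. This proves the claim by induction.

Coordinate $0$ is thus never selected, so $\ip{X_t}{\Xs}=0$ for all $t$. For $t>R$, the coordinate selected last is at least $\eta$, so $\fro{X_t-\Xs}\ge\eta$. \qed

\end{document}
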